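# A Short Proof of Duality for Generalized Concave Multiobjective Problems with Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the weak and strong duality theorems of Cambini and Carosi for four duals of a vector program with equality, cone and set constraints. Under their generalized concavity assumptions, weak duality follows from one inequality. Strong duality also requires a convex constraint set and a constraint qualification, and follows from one separation of a point from a convex set. No multiplier rule is quoted, and no implicit function, fixed point or penalty argument is used. The constraint set may have empty interior, and all functions need only be Gâteaux differentiable.

**Keywords:** Vector Optimization, Duality, Maximum Principle, Quasiaffine Functions, Set Constraints.

**Mathematics Subject Classification:** 90C29, 90C46, 90C26

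## 1. Introduction

The duals of Wolfe (1961) and of Mond and Weir (1981) are basic tools of nonlinear programming, and both have been carried over to problems with several objectives (see for example Weir et al (1986); Xu (1996)). Cambini and Carosi (2002) treat vector programs with equality, cone and set constraints. They define a Wolfe dual, a Mond-Weir dual and two mixed duals. Their main result is weak and strong duality for all four under generalized concavity assumptions (their Theorems 3.1 and 3.3).

The difficult step is the existence of multipliers. For this they quote from Cambini (2001) a maximum principle for general nonlinear equality constraints. The usual proofs of such rules rely on the implicit function theorem (Mangasarian and Fromovitz (1967); Mangasarian (1969)), on Brouwer's theorem (Halkin (1974); Blot (2014)), or on a sequence of penalized problems (McShane (1973)) (1).

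In this paper we show that duality needs none of these tools. In each of the four cases the equality constraint function $h$ is already assumed to be polarly quasiaffine. This assumption is made for the sake of weak duality, but it also produces the multipliers. If the linearized problem admits no strict improvement, separation gives a multiplier. If it does admit one, a small step in that direction reaches a better point $z$ which violates only the equality constraint, and *the residual $h(z)$ is itself a multiplier*.

The ingredients are classical. Linearization followed by separation is the textbook argument when equality constraints are absent or affine (see Mangasarian (1969); Jahn (1994)). The perturbation we apply to $z$ goes back to Arrow and Enthoven (1961); it is the one used to show that a quasiconcave function is pseudoconcave where its gradient is nonzero. Dividing the constraints between the dual objective and the dual feasible region is the device of Mond and Weir (1981) and Xu (1996). Our contribution is to combine these ideas so that the general maximum principle is no longer needed.

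We first prove the existence of multipliers, and then all the duality statements of Cambini and Carosi (2002). The final section compares the two proofs and shows that the new one also closes a gap in the original.

## 2. Definitions and preliminary results

**Definition 2.1 (Primal Problem)** Problem $P$ is

$$C\text{-}\max f(x),\qquad x\in S_P=\{x\in X:\ g(x)\in V,\ h(x)=0\}.$$

Here $X$ is any subset of an open convex set $A\subseteq\mathbb R^n$, and $C\subset\mathbb R^s$, $V\subset\mathbb R^m$ are closed convex pointed cones with nonempty interior. The maps $f:A\to\mathbb R^s$, $g:A\to\mathbb R^m$ and $h:A\to\mathbb R^p$ are Gâteaux differentiable.

Thus $f(x+td)=f(x)+tJ_f(x)d+o(t)$ for each fixed $x$ and $d$, and likewise for $g$ and $h$. In particular, these maps are continuous along lines. The generalized concavity notions we use are defined in the Appendix.

We write $C^0=C\setminus\{0\}$ and $C^+=\{a:\ a^Tu\ge0\ \ \forall u\in C\}$, and define $V^+$ in the same way. Recall that $C$ and $V$ are the closures of their interiors, and that $a^Tu>0$ whenever $a\in C^+\setminus\{0\}$ and $u\in\operatorname{Int}(C)$.

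**Definition 2.2** A point $x\in S_P$ is *$C$-maximal* if no $y\in S_P$ has $f(y)\in f(x)+C^0$. It is *weakly $C$-maximal* if no $y\in S_P$ has $f(y)\in f(x)+\operatorname{Int}(C)$. Minimal points are defined by replacing $C$ with $-C$.

Every $C$-maximal point is weakly $C$-maximal.

**Definition 2.3** A *multiplier* at $x\in S_P$ is a nonzero triple $\alpha=(\alpha_f,\alpha_g,\alpha_h)\in C^+\times V^+\times\mathbb R^p$ such that $\alpha_g^Tg(x)=0$ and

$$[\alpha_f^TJ_f(x)+\alpha_g^TJ_g(x)+\alpha_h^TJ_h(x)](y-x)\le0\qquad\forall y\in\operatorname{Cl}(X).\tag{2.1}$$

The only theorem we quote is finite-dimensional separation (Rockafellar (1970), Theorem 11.3): *if $K\subset\mathbb R^N$ is nonempty and convex and $0\notin K$, then some $\alpha\ne0$ satisfies $\alpha^Tk\le0$ for all $k\in K$.*

**Theorem 2.1** *If $X$ is convex and $h$ is polarly quasiaffine, then there is a multiplier at every weakly $C$-maximal point $x$ of $P$.*

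*Proof.* Let $F,G,H$ be the Jacobian matrices of $f,g,h$ at $x$. The set

$$K=\{(Fd-u,\ g(x)+Gd-v,\ Hd):\ d\in X-x,\ u\in\operatorname{Int}(C),\ v\in\operatorname{Int}(V)\}$$

is nonempty and convex, being an affine image of a product of nonempty convex sets.

*Case $0\notin K$.* Separation gives $\alpha\neq0$ such that

$$[\alpha_f^TF+\alpha_g^TG+\alpha_h^TH]\,d\ \le\ \alpha_f^Tu+\alpha_g^T(v-g(x))$$

for all $d,u,v$ as above. By continuity, this holds for all $d\in\operatorname{Cl}(X)-x$, $u\in C$ and $v\in V$.

Taking $u=0$ and $v=g(x)$ gives (2.1). Taking $d=0$ and $v=g(x)+w$ gives $\alpha_f^Tu+\alpha_g^Tw\ge0$ for all $u\in C$ and $w\in V$, so $\alpha_f\in C^+$ and $\alpha_g\in V^+$. Taking $d,u,v$ all zero gives $\alpha_g^Tg(x)\le0$, with equality because $g(x)\in V$. Hence $\alpha$ is a multiplier.

*Case $0\in K$.* Some $d\in X-x$ satisfies $Fd\in\operatorname{Int}(C)$, $g(x)+Gd\in\operatorname{Int}(V)$ and $Hd=0$. For small $t\in(0,1)$, the point $z=x+td$ lies in $X$ and

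$$f(z)-f(x)=t\,[Fd+o(1)]\in\operatorname{Int}(C),$$

$$g(z)=(1-t)\,g(x)+t\,[g(x)+Gd+o(1)]\in V.$$

Fix such a $t$. Since $x$ is weakly $C$-maximal, $z$ is infeasible, so $\beta=h(z)\ne0$. Thus $\beta^Th(z)>0=\beta^Th(x)$.

For small $\tau>0$, the point $y=z-\tau H^T\beta$ lies in $A$ and, by continuity along lines, still satisfies $\beta^Th(y)>\beta^Th(x)$. Since $\beta^Th$ is quasiconcave on $A$ and $H(z-x)=0$, we obtain

$$0\le\beta^TH(y-x)=-\tau\,\|H^T\beta\|^2.$$

Hence $\beta^TH=0$, and $(0,0,\beta)$ is a multiplier. ∎

Cambini and Carosi (2002) call a constraint qualification any condition which ensures $\alpha_f\ne0$. This may be read as referring to all multipliers or to at least one. Both readings imply the following condition, which we therefore adopt.

**Definition 2.4** A *constraint qualification holds* at $x\in S_P$ if, whenever there is a multiplier at $x$, there is one with $\alpha_f\ne0$.

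This condition does not assert that multipliers exist. It holds, for instance, under the hypothesis of their Proposition 2.1, namely that the vectors $(J_g(x)d,J_h(x)d)$, $d\in\operatorname{Cl}(X)-x$, have convex hull $\mathbb R^{m+p}$. Indeed, if a multiplier had $\alpha_f=0$, then by (2.1) the nonzero linear form $(\alpha_g,\alpha_h)$ would be nonpositive on all of $\mathbb R^{m+p}$, which is impossible.

## 3. Duality

### 3.1 Dual problems

The four duals differ in which constraints enter the objective. We record this with two numbers $\varepsilon_j,\delta_j\in\{0,1\}$.

**Definition 3.1** For $j\in\{1,2,3,4\}$, property $(GC_j)$ means that $f,g,h$ satisfy on $A$ the conditions in row $j$ below.

| $j$ | $(\varepsilon_j,\delta_j)$ | $f$ | $g$ | $h$ |
|---|---|---|---|---|
| 1 | $(1,1)$ | $C$-concave | $V$-concave | affine |
| 2 | $(0,1)$ | $C$-concave | polarly $V$-quasiconcave | affine |
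| 3 | $(1,0)$ | $C$-concave | $V$-concave | polarly quasiaffine |
| 4 | $(0,0)$ | $(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcave | polarly $V$-quasiconcave | polarly quasiaffine |

**Definition 3.2 (Dual Problems)** Fix $c\in\operatorname{Int}(C)$ and put

$$\ell_j(x,\alpha)=\varepsilon_j\,\alpha_g^Tg(x)+\delta_j\,\alpha_h^Th(x).$$

Problem $D_j$ is

$$C\text{-}\min\ L_j(x,\alpha)=f(x)+\frac{\ell_j(x,\alpha)}{\alpha_f^Tc}\,c,\qquad(x,\alpha)\in S_{D_j}.$$

Here $S_{D_j}$ consists of the pairs $(x,\alpha)\in A\times(C^+\times V^+\times\mathbb R^p)$ which satisfy $\alpha_f\ne0$, inequality (2.1), and

$$(1-\varepsilon_j)\,\alpha_g^Tg(x)\le0,\qquad(1-\delta_j)\,\alpha_h^Th(x)=0.$$

These are exactly the problems and properties of Cambini and Carosi (2002). Problem $D_1$ is of Wolfe type and $D_4$ is of Mond-Weir type.

### 3.2 Weak Duality

Here $X$ is arbitrary. The computation is the usual one, carried out once for all four duals.

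**Theorem 3.1** *Let $j\in\{1,2,3,4\}$ and assume $(GC_j)$. Then*

$$f(y)\notin L_j(x,\alpha)+\operatorname{Int}(C)\qquad\forall y\in S_P,\ \ \forall(x,\alpha)\in S_{D_j}.$$

*Proof.* Put $d=y-x$, and let $(\phi,\theta)$ be either $(\alpha_g^Tg,\varepsilon_j)$ or $(\alpha_h^Th,\delta_j)$. Feasibility of $y$ gives $\phi(y)\ge0$.

If $\theta=1$, then $\phi$ is concave, so $J_\phi(x)d\ge\phi(y)-\phi(x)\ge-\phi(x)$. If $\theta=0$, then $\phi$ is quasiconcave and $\phi(x)\le0\le\phi(y)$, so $J_\phi(x)d\ge0$. In both cases $J_\phi(x)d\ge-\theta\phi(x)$. Inserting the bounds for the two choices of $\phi$ into (2.1) gives

$$\alpha_f^TJ_f(x)d\le\ell_j(x,\alpha).\tag{3.1}$$

Suppose that $f(y)\in L_j(x,\alpha)+\operatorname{Int}(C)$. For $j\le3$, the $C$-concavity of $f$ yields

$$\alpha_f^TJ_f(x)d\ \ge\ \alpha_f^T(f(y)-f(x))\ >\ \ell_j(x,\alpha).\tag{3.2}$$

For $j=4$, pseudoconcavity yields $J_f(x)d\in\operatorname{Int}(C)$, so $\alpha_f^TJ_f(x)d>0=\ell_4(x,\alpha)$. Either conclusion contradicts (3.1). ∎

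The sharper forms of weak duality follow from the same inequality.

**Theorem 3.2** *Assume $(GC_j)$, and let $y\in S_P$ and $(x,\alpha)\in S_{D_j}$ with $y\ne x$.*

*i) If $j\le3$ and $f$ is $\operatorname{Int}(C)$-concave, then $f(y)\notin L_j(x,\alpha)+C$.*

*ii) If $j=4$, $Q\in\{C,C^0\}$ and $f$ is $(Q,\operatorname{Int}(C))$-pseudoconcave, then $f(y)\notin L_4(x,\alpha)+Q$.*

*Proof.* If i) fails, (3.2) holds with the first inequality strict and the second weak. If ii) fails, then $J_f(x)(y-x)\in\operatorname{Int}(C)$. Both contradict (3.1). ∎

### 3.3 Strong Duality

The next statement contains Theorem 3.3 of Cambini and Carosi (2002).

**Theorem 3.3** *Let $j\in\{1,2,3,4\}$, assume $(GC_j)$, and let $X$ be convex. Let $x$ be a weakly $C$-maximal point of $P$ at which a constraint qualification holds. Then there is $\alpha\in(C^+\setminus\{0\})\times V^+\times\mathbb R^p$ such that $(x,\alpha)$ is weakly $C$-minimal for $D_j$ and $L_j(x,\alpha)=f(x)$.*

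*Proof.* Affine maps are polarly quasiaffine, so Theorem 2.1 applies for every $j$. With the constraint qualification, it gives a multiplier $\alpha$ at $x$ having $\alpha_f\ne0$.

Since $\alpha_g^Tg(x)=0$ and $h(x)=0$, we have $(x,\alpha)\in S_{D_j}$ and $L_j(x,\alpha)=f(x)$. By Theorem 3.1, applied to the primal point $x$, no $(x',\alpha')\in S_{D_j}$ has $L_j(x',\alpha')\in f(x)-\operatorname{Int}(C)$. This is the required minimality. ∎

Their two corollaries follow at once.

**Corollary 3.1** *Under the hypotheses of Theorem 3.3, problem $D_j$ has a weakly $C$-minimal point, and every such point $(x',\alpha')$ satisfies*

$$f(x)-L_j(x',\alpha')\notin\operatorname{Int}(C)\cup\operatorname{Int}(-C).$$

*Proof.* Existence is Theorem 3.3, and Theorem 3.1 excludes $\operatorname{Int}(C)$. Since $f(x)$ is a value of $L_j$ on $S_{D_j}$, the minimality of $(x',\alpha')$ excludes $\operatorname{Int}(-C)$. ∎

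## 4. Final remarks

The original proof of strong duality consists of weak duality and a quoted maximum principle for nonlinear equality constraints. Here that principle is replaced by the two cases of Theorem 2.1, in which no equation is solved and no feasible curve is constructed. As a result, three hypotheses are relaxed:

- the set $X$ need not have interior points;
- the map $h$ need only be Gâteaux differentiable, rather than continuously Fréchet differentiable;
- the point $x$ need only be weakly $C$-maximal.

Working along straight lines also matters for correctness, since a Gâteaux derivative gives no control along curves (compare Blot (2014), Remark 5.1). The maximum principle printed as Theorem 2.1 in Cambini and Carosi (2002) allows Gâteaux differentiable $f$ and $g$ together with any continuously differentiable $h$. In that generality it fails (2).

**Example 4.1** Let $A=X=\mathbb R^2$, $C=V=\mathbb R_+$, $g\equiv1$ and $h(x)=x_2-x_1^2$. Let $f(x)=x_1-\psi(x)$, where

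$$\psi(x)=\frac{2x_1^3x_2}{x_1^4+x_2^2}\quad(x\ne0),\qquad\psi(0)=0,$$

is a standard example of a function that is Gâteaux but not Fréchet differentiable. It is smooth away from the origin, and $\psi(td)/t\to0$ for every $d$, so $J_f(0)=(1,0)$.

On the feasible parabola $f$ vanishes, so the origin is $C$-maximal. A multiplier there must have $\alpha_g=0$. Since $J_h(0)=(0,1)$, inequality (2.1) then forces $\alpha_f=\alpha_h=0$. Hence no multiplier exists.

Quoting a multiplier rule for Fréchet differentiable or locally Lipschitz data would not directly cover the case $j=4$. For $C=\mathbb R^2_+$, the map $f=(0,\phi)$ is vacuously $(\operatorname{Int}(C),\operatorname{Int}(C))$-pseudoconcave for every Gâteaux differentiable $\phi$, even a discontinuous one. The proof given here shows that the duality theorems nevertheless hold as Cambini and Carosi stated them.

## Appendix - Generalized Concave Functions

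A function $\phi:A\to\mathbb R$ is *quasiconcave* if $\phi(x+t(y-x))\ge\min\{\phi(x),\phi(y)\}$ for all $x,y\in A$ and $t\in[0,1]$. If $\phi$ is also Gâteaux differentiable, letting $t\downarrow0$ in the difference quotient gives

$$\phi(y)\ge\phi(x)\quad\Longrightarrow\quad J_\phi(x)(y-x)\ge0.$$

This is the only consequence of quasiconcavity used above. The following classes are those of Cambini and Carosi (2002), who draw on Cambini (1996) and Cambini and Komlósi (1998). Each condition is required for all distinct $x,y\in A$.

- $f$ is *$C$-concave* if $f(y)-f(x)-J_f(x)(y-x)\in-C$, and *$\operatorname{Int}(C)$-concave* if this vector lies in $-\operatorname{Int}(C)$. The $V$-concavity of $g$ is defined in the same way.
- For $Q\in\{\operatorname{Int}(C),C^0,C\}$, $f$ is *$(Q,\operatorname{Int}(C))$-pseudoconcave* if $f(y)\in f(x)+Q$ implies $J_f(x)(y-x)\in\operatorname{Int}(C)$.
- $g$ is *polarly $V$-quasiconcave* if $a^Tg$ is quasiconcave for every $a\in V^+$.
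- $h$ is *polarly quasiaffine* if $\beta^Th$ and $-\beta^Th$ are quasiconcave for every $\beta\in\mathbb R^p$.

## Notes

1. For vector problems over cones, Ivanov (2024) gives a proof based on Kakutani's theorem. Multiplier rules under Gâteaux differentiability, with other supplementary hypotheses, are studied by Jourani and Silva (2018) and Bachir and Blot (2023).
2. This comment concerns the statement as printed in the 2002 report. No claim is made about the formulation in Cambini (2001).
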